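# Smooth versus kinked regression functions in accelerated failure-time models with a binary instrument that changes the residual noise

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the model $T=\varphi(Z)+U$ when $Z$ is continuous and endogenous and the only instrument is binary and independent of $U$. We assume that the regression of $T$ on $Z$ in each instrument arm has independent additive noise, and that one noise is the other plus an independent term with a regular positive density. This covers lognormal, Weibull and log-logistic reduced forms with unequal scales, even under fixed censoring.

When the instrument leaves the law of $Z$ unchanged, we find the whole identified set. It is in bijection with the rankings of $Z$ that satisfy explicit moment conditions. For scalar $Z$, a $C^1$ regression function is then globally identified among functions with at most three kinks, but is not even locally identified once four are allowed. This settles the standard Gaussian example of this literature.

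When the less noisy arm has the heavier-tailed scalar regressor, there are at most two smooth solutions. Under a mild condition, each is a limit of other, locally Lipschitz, solutions. In both cases smooth solutions obey a Lipschitz stability estimate on compact sets. In the first case, an iteration with an arbitrary starting value inherits the rate of the reduced-form estimators.

**MSC2020 subject classifications:** Primary 62G08, 62N01; secondary 45G10, 47H07.

**Keywords and phrases:** Accelerated failure-time models, binary instrument, global identification, identified set, monotone rearrangement.

## 1. Introduction

Let $T$ be a log duration, possibly censored on the right, that satisfies

$$T=\varphi(Z)+U,\qquad U\perp\!\!\!\perp W,\qquad W\in\{0,1\}. \tag{1.1}$$

The regressor $Z$ is continuous and may depend on $U$. Apart from fixing the location, mean independence places a single linear restriction on $\varphi$. Full independence places infinitely many, and we ask whether they determine $\varphi$.

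Two situations motivate our analysis. In the first, a fixed stock is allocated under one of two policies. For example, $Z$ may be the quality of a donor organ and $T$ the log survival time of its recipient. The policy changes who receives what, but not the distribution of $Z$, so there is no first stage. In the second, one of two protocols tailors a dose more closely to a prognosis that the statistician does not see. That protocol spreads the doses out and lowers the variance of $T$ given the dose.

Centorrino and Florens [3] estimate (1.1) by Landweber-Fridman iteration. Their analysis is local and rests on a high-level restriction on the nonlinearity of the operator. Their illustration, taken from Dunker et al. [7], is a Gaussian design in which $W$ changes only the correlation between $U$ and $Z$. The linearized operator of this design is injective and severely ill-posed. To our knowledge, it has not been determined whether the nonlinear equation has a unique solution.

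We answer this question for a nonparametric class of designs that contains that example. In each arm the reduced form is an ordinary accelerated failure-time (AFT) regression, and the noise of arm 0 is the noise of arm 1 plus an independent term (Assumption 2.1). Solutions are counted up to an additive constant. We distinguish two cases.

In the first case $Z$ is independent of $W$. The data then determine everything about $\varphi$ except the way in which the selection bias *ranks* the values of $Z$. We characterize the possible rankings and show that each yields exactly one solution (Theorem 2.1). For scalar $Z$, smoothness forces the ranking to be monotone, which gives global identification and a sharp testable implication. Four kinks allow the ranking to fold, and a continuum of solutions then accumulates at the smooth one (Theorem 2.2). In particular, the Gaussian example is globally identified in $C^1$ but in no $L^2$ ball.

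In the second case $Z$ is scalar and has heavier tails in arm 1. At most two smooth solutions exist. If the difference between the two reduced-form regressions is constant on no interval, each smooth solution is a limit of other, locally Lipschitz, solutions (Theorem 2.3).

In both cases the equation for a smooth solution becomes well-posed on compact sets once the common noise is removed (Theorem 4.1). In the first case we obtain an estimator that needs neither a good initial value nor early stopping. For uncensored lognormal data with Hölder regressions, it attains the rate of exogenous regression (Corollary 4.1).

The closest earlier work is [2, 3, 7]. Dunker et al. [7] and Chen et al. [4] stress that an injective derivative does not by itself give local uniqueness. Centorrino, Fève and Florens [2] give a sufficient condition for global identification, which they describe as very hard to verify. Loh [12] proves global identification under a completeness-type condition that holds on a topologically generic set of densities, which does not decide a given design. Torgovitsky [19], D'Haultfœuille and Février [6] and Gunsilius [8] treat triangular models. There the instrument must shift $Z$ and be jointly independent of the errors of both stages, whereas here the copula of $(U,Z)$ may change with $W$ and $Z$ need not move. Identification through changes in variance goes back, for linear models, to Rigobon [15].

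Several of our tools are borrowed. Writing a function as an increasing map composed with a ranking is Ryff's factorization [16]. Our comparison lemma adapts the $L^1$ contraction of Kružkov [10] and Crandall and Tartar [5]. The moment inequalities are analogous to the conditions for discrete shock profiles [9] and for stability of rank-based diffusions [14]. A related quantile iteration is studied in [1]. The use of rapid folds to produce non-smooth solutions is in the spirit of Nash [13].

## 2. Identification

### 2.1. Framework

The regressor takes values in an open convex set $\mathcal Z\subset\mathbb R^p$, and $0<P(W=1)<1$. Let $Z_w$ have the law of $Z$ given $W=w$. Its density $f_w$ is assumed continuous and strictly positive on $\mathcal Z$. For $p=1$, its distribution function is $F_w$. The following assumption is maintained throughout.

**Assumption 2.1** (Reduced form)**.**

*(i) Given $W=w$, we have $T=m_w(Z)+\xi_w$, where $m_w$ is $C^1$ and $\xi_w$ is independent of $Z$. The variables $m_0(Z),m_1(Z),\xi_0,\xi_1$ have finite variances.*

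*(ii) The characteristic function of $\xi_1$ has no zero, and $\xi_0\overset d=\xi_1+\eta$ with $\eta$ independent of $\xi_1$. The density $g$ of $\eta$ is continuous, strictly positive, and monotone near $-\infty$ and near $+\infty$.*

We write $G$ for the distribution function of $\eta$. The assumption concerns only the law of $(T,Z,W)$, and the functions $m_w$ and $f_w$ are nonparametric.

**Example 1** (Standard AFT families)**.** Let $\xi_w=\sigma_w\varepsilon$ with $\alpha=\sigma_1/\sigma_0<1$. Part (ii) holds in each of the following cases.

- *Lognormal.* Here $\eta\sim N(0,\sigma_0^2-\sigma_1^2)$.
- *Weibull.* Here $\varepsilon$ is the logarithm of a standard exponential variable, and $\eta=-\sigma_1\log S$ with $S$ positive $\alpha$-stable [17]. The density $f_S$ is positive, continuous and unimodal, and $yf_S(y)$ is a power series in $y^{-\alpha}$ with a positive linear term [20]. Hence $g$ has monotone tails.
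- *Log-logistic.* Here $\eta=\sigma_1\log(S/S')$ for an independent copy $S'$ of $S$. The density of $\eta/\sigma_1$ is $\sin(\pi\alpha)/\{2\pi(\cosh\alpha x+\cos\pi\alpha)\}$ [11].

**Example 2** (The normal case)**.** Given $W=w$, let $(U,Z)$ be bivariate normal with $U\sim N(0,1)$, $Z\sim N(\mu_w,\tau_w^2)$ and correlation $\rho_w$, where $|\rho_0|<|\rho_1|<1$. Let the true function $\varphi_\dagger$ be $C^1$ and square integrable. Assumption 2.1 holds with $m_w(z)=\varphi_\dagger(z)+\rho_w(z-\mu_w)/\tau_w$ and $\eta\sim N(0,\rho_1^2-\rho_0^2)$. The example of [2, 3, 7] has $\mu_w=0$ and $\tau_w=1$.

We observe $T\wedge C$, $\mathbb 1(T\le C)$, $Z$ and $W$, and we also maintain the following.

**Assumption 2.2** (Censoring)**.** *$T\perp\!\!\!\perp C\mid(Z,W)$. Moreover, either $P(C>t\mid Z,W)>0$ almost surely for every $t$, or $\xi_w=\sigma_w\varepsilon$ where $\varepsilon$ has a known, strictly positive density.*

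The law of $(T,Z,W)$ is then identified. Indeed, the product-limit formula gives $P(T\le t\mid Z=z,W=w)$ for all $t$ under the first alternative, and on a half-line under the second. On that half-line, applying the quantile function of $\varepsilon$ gives $(t-m_w(z))/\sigma_w$. The second alternative allows fixed censoring. Unlike [3], we condition on $Z$ as well as $W$, and $T$ is unbounded.

A *solution* is a Borel function $\varphi$ such that $T-\varphi(Z)\perp\!\!\!\perp W$. No moment or growth condition is imposed on it. Functions that differ almost everywhere by a constant count as the same solution. The identified set is the set of solutions.

Put $D=m_0-m_1$ and $H=D(Z_0)+\eta$, with $\eta$ independent of $Z_0$. We call $\chi=m_1-\varphi$ the *selection function* of $\varphi$. At the truth it equals $E(U\mid Z,W=1)$ up to a constant.

**Lemma 2.1.** *The function $\varphi$ is a solution if and only if*

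$$\chi(Z_1)\overset d=\chi(Z_0)+H. \tag{2.1}$$

*In that case, the common distribution function $F$ has a bounded, continuous and strictly positive derivative.*

*Proof.* In the two arms, the laws of $T-\varphi(Z)$ are the two sides of (2.1) convolved with the law of $\xi_1$, whose characteristic function can be divided out. Moreover, $F'(x)=E\,g(x-\chi(Z_0)-D(Z_0))$. □

For $p=1$, let $\mathcal C_k$ be the set of continuous functions on $\mathcal Z$ that are $C^1$ outside a set of at most $k$ points. At these points, called kinks, the derivative is required to have finite one-sided limits.

**Lemma 2.2.** *Let $p=1$ and let $\varphi\in\mathcal C_3$ be a solution. Then $\chi=F^{-1}\circ F_1$ or $\chi=F^{-1}\circ(1-F_1)$. In particular, $\chi$ is a $C^1$ diffeomorphism onto $\mathbb R$.*

*Proof.* If a one-sided derivative of $\chi$ vanished somewhere, $\chi(Z_1)$ would put mass of order $\epsilon$ on an interval of length $o(\epsilon)$. This is impossible because $F'$ is bounded. So $\chi$ is strictly monotone between kinks.

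Since $F$ has full support, $\chi$ tends to $-\infty$ at one end of $\mathcal Z$ and to $+\infty$ at the other. It therefore has zero or two turning points. Suppose that it has two. After reflecting $z$ if necessary, $\chi$ rises to a height $x_+$, falls to $x_-<x_+$, and rises again. Except at finitely many $x$,

$$F'(x)=\sum_{z:\chi(z)=x}\frac{f_1(z)}{|\chi'(z)|}.$$

As $x$ crosses $x_+$ upward, the terms from the first two branches drop from positive limits to zero. Continuity of $F'$ forces a kink on the third branch at height $x_+$. Likewise, there is a kink on the first branch at height $x_-$. Together with the turning points, this makes four kinks, a contradiction. Hence $\chi$ is monotone, and the formulas follow. □

### 2.2. Case 1: Z is independent of W

A *ranking* is a Borel map $V:\mathcal Z\to(0,1)$ such that $V(Z)$ is uniform. Rankings that agree almost everywhere count as the same. The ranking of a solution is $V=F\circ\chi$. Define

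$$\Gamma_V(t)=E[T\,\mathbb 1\{V(Z)\le t\}\mid W=0]-E[T\,\mathbb 1\{V(Z)\le t\}\mid W=1].$$

**Theorem 2.1** (The identified set)**.** *Let Assumption 2.1 hold, with $p\ge1$ and $f_0=f_1$. The map from a solution to its ranking is a bijection onto the set of rankings such that*

$$\Gamma_V(1)=0\quad\text{and}\quad\Gamma_V(t)>0\ \text{ for all }0<t<1. \tag{2.2}$$

Condition (2.2) has a simple reading. Equation (2.1) says that the law of $\chi(Z)$ is unchanged when each unit moves by $H$. The noise $\eta$ spreads that law out, so the lower-ranked units must drift upward on average.

For $p=1$, let

$$\Gamma(z)=E[T\,\mathbb 1\{Z\le z\}\mid W=0]-E[T\,\mathbb 1\{Z\le z\}\mid W=1].$$

**Theorem 2.2** (Three kinks and four)**.** *Let Assumption 2.1 hold, with $p=1$ and $f_0=f_1$.*

*(i) The class $\mathcal C_3$ contains a solution if and only if $E(T\mid W=0)=E(T\mid W=1)$ and $\Gamma$ has no zero in $\mathcal Z$. This solution $\varphi_\dagger$ is unique in $\mathcal C_3$, and it is $C^1$.*

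*(ii) In that case, $\mathcal C_4$ contains pairwise distinct solutions $\varphi_\epsilon$, $0<\epsilon<\epsilon_0$. As $\epsilon\to0$, they converge to $\varphi_\dagger$ uniformly on each compact interval, with bounded Lipschitz constants there.*

Part (i) needs no completeness assumption. Given Assumption 2.1 and $f_0=f_1$, its two conditions exhaust the testable content of the smooth model.

**Corollary 2.1.** *In Example 2 with $\mu_w=0$ and $\tau_w=1$, the function $\varphi_\dagger$ is the only $C^1$ solution. Every $L^2$ ball around $\varphi_\dagger$ contains a continuum of distinct solutions in $\mathcal C_4$.*

The derivative of the operator is injective in this design [7]. Nevertheless, the local identification stated in [3, Example 1] cannot be read as uniqueness in an $L^2$ ball. The scalability condition [3, Assumption 2.6] must also fail in this design, since together with injectivity it would imply such uniqueness.

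**Remark 1** (Several regressors)**.** If $\chi$ is known to be strictly increasing in a given index of $Z$, such as a priority score, Theorem 2.1 identifies $\varphi$ in any dimension.

Being $C^1$ is not enough when $p\ge2$. Take a $C^1$ solution and a ball on which some partial derivative of $\chi$ stays away from zero. Add to $\chi$ a small smooth bump that is supported in the ball and nonconstant on some level set of $\chi$. By a change of variables in the ball, the perturbed variable has a continuous density, so its ranking is $C^1$. This new ranking leaves $\Gamma_V$ unchanged near $0$ and $1$ and changes it uniformly little elsewhere. It satisfies (2.2) and gives a different $C^1$ solution.

### 2.3. Case 2: Z has heavier tails when W = 1

**Theorem 2.3.** *Let Assumption 2.1 hold with $p=1$. Suppose that $f_0\le\theta f_1$ outside a compact subset of $\mathcal Z$, for some $\theta\le1$.*

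*(i) The class $\mathcal C_3$ contains at most two solutions: at most one with an increasing selection function, and at most one with a decreasing selection function.*

*(ii) Suppose also that $\theta<1$ and that $m_0-m_1$ is constant on no interval. Then each $C^1$ solution is an $L^1$ limit of locally Lipschitz solutions different from it.*

Thus the direction of selection suffices to identify a smooth $\varphi$. In Example 2, part (i) applies whenever $\tau_0<\tau_1$, and part (ii) applies if also $\rho_0/\tau_0\ne\rho_1/\tau_1$. These conditions define an open set of designs.

The bound of two is attained. If $\mu_0=\mu_1$ and $\tau_0<\tau_1$, a comparison of variances shows that

$$\varphi_\dagger(z)+\frac{2(\rho_1\tau_1-\rho_0\tau_0)}{\tau_1^2-\tau_0^2}\,z$$

is a second solution.

One tail is enough for uniqueness if we restrict the behavior of $\varphi$ at the boundary.

**Proposition 2.1.** *Let Assumption 2.1 hold with $p=1$, and let $f_0\le f_1$ near one endpoint of $\mathcal Z$. Two solutions in $\mathcal C_3$ coincide if their difference has finite limits at both endpoints.*

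This covers every first stage with a monotone likelihood ratio. We do not prove an analogue of Theorem 2.3(ii) under this weaker condition.

## 3. Estimation

We consider Case 1 with $p=1$ and an IID sample of size $n$. We assume that the $C^1$ solution $\varphi_\dagger$ exists and that $E|\varphi_\dagger(Z)|<\infty$. Put $d=D\circ F_1^{-1}$. If $\Gamma>0$, then $\varphi_\dagger=m_1-Q_\dagger\circ F_1$, where $Q_\dagger$ is the quantile function of

$$x\mapsto\int_0^1G\big(x-Q_\dagger(v)-d(v)\big)\,dv.$$

This fixed-point equation suggests the following procedure.

1. Fit the reduced form in each arm by any method for exogenous, possibly censored, regression. This gives $\hat m_0$, $\hat m_1$ and a distribution function $\hat G$ with finite mean. In Example 1, $\hat G$ only requires the two scales.

2. Let $\hat F_w$ be the empirical distribution function of $Z$ in arm $w$, and set
$$\hat d=\hat m_0\circ\hat F_0^{-1}-\hat m_1\circ\hat F_1^{-1}.$$
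If $\int_0^{1/2}\hat d<\int_{1/2}^1\hat d$, replace $Z$ by $-Z$ throughout.

3. Start from any fixed nondecreasing $Q_0\in L^1(0,1)$ and put $\gamma=1-1/n$. Let $Q_{k+1}$ be the quantile function of
$$x\mapsto\int_0^1\hat G\big(x-\gamma Q_k(v)-\hat d(v)\big)\,dv.$$

4. Stop at any $N\ge n\log n$ and set $\hat\varphi=\hat m_1-Q_N\circ\hat F_1$.

Step 3 is a contraction in $L^1$, so it converges from every starting value. The number of iterations is not a regularization parameter.

## 4. Rates of convergence

For a function $R$ on $\mathbb R$, let $\|R\|_*=\|R\|_1+\|R\|_\infty$. Write $\operatorname{osc}_Kh=\sup_Kh-\inf_Kh$. The residual of (2.1) is

$$R_\chi(x)=P(\chi(Z_1)\le x)-P(\chi(Z_0)+H\le x).$$

**Theorem 4.1** (Stability)**.** *Let Assumption 2.1 hold with $p=1$, and let $f_0\le f_1$ outside a compact set. Let $\chi_\dagger$ be an increasing $C^1$ solution of (2.1). For every compact interval $K\subset\mathcal Z$ there is a constant $C_K$ such that every continuous, strictly increasing $\chi$ satisfies*

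$$1\wedge\operatorname{osc}_K(\chi-\chi_\dagger)\le C_K\|R_\chi\|_*.$$

Up to known factors, the operator of [3] is $R_\chi$ convolved with the law of $\xi_1$. Estimating the reduced form first avoids inverting this convolution when the noise family is parametric. Let

$$e_n=\|\hat d-d\|_1+\|\hat G-G\|_*.$$

**Theorem 4.2.** *In the setting of Section 3, suppose that $e_n=o_P(1)$. For every compact interval $K\subset\mathcal Z$, uniformly in $N\ge n\log n$,*

$$\operatorname{osc}_K\big[(\hat\varphi-\varphi_\dagger)-(\hat m_1-m_1)\big]=O_P(e_n+n^{-1/2}).$$

Censoring enters only through the reduced-form errors. We work these out for uncensored lognormal data.

**Corollary 4.1.** *In the setting of Section 3, let the noises be normal and the data uncensored. Let $\mathcal Z=\mathbb R$ and $E|Z|^3<\infty$. Suppose that $m_0$ and $m_1$ are Lipschitz and Hölder of order $s\ge1$. Use the piecewise polynomial fits described in the proof. Then, for every compact interval $K$,*

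$$\inf_{k\in\mathbb R}\|\hat\varphi-\varphi_\dagger-k\|_{L^2(K)}=O_P\big(n^{-s/(2s+1)}\big).$$

**Remark 2** (Minimax rates)**.** The constants depend only on $K$, $Q_0$, the smoothness bounds and the law of $(U,Z,W)$. In the design of Corollary 2.1, the bound is therefore uniform over Hölder balls of $C^1$ functions $\varphi_\dagger$. It cannot be improved. Even if the law of $(U,Z,W)$ is known, $T-\rho_WZ$ follows an ordinary Gaussian regression on $Z$, for which this rate is optimal [18].

## Appendix A

Below, $c$ and $C$ denote positive constants.

### Two comparison lemmas

An *index* is a Borel map $\iota$ from $\mathcal Z$ into an open interval $I$ such that $X_1=\iota(Z_1)$ has no atoms and charges every open subinterval of $I$. The same then holds for $X_0=\iota(Z_0)$. For a nondecreasing $q$ on $I$, put

$$F_q(x)=P(q(X_1)\le x),\qquad F_q^*(x)=P(q(X_0)+H\le x),\qquad R_q=F_q-F_q^*.$$

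In both lemmas, $q$ and $\tilde q$ are continuous and strictly increasing, and $h=\tilde q-q$. Adding a constant to $q$ translates $R_q$. Replacing $\iota,H,q(y)$ by $-\iota,-H,-q(-y)$ turns $R_q(x)$ into $-R_q(-x)$. We call this operation reflection. Define

$$a(x)=P\big(q(X_0)+H\le x<\tilde q(X_0)+H\big),$$

and define $b(x)$ in the same way with $q$ and $\tilde q$ exchanged.

**Lemma A.1.**

*(i) If $h$ is positive somewhere, then $a>0$ everywhere. If $h$ is negative somewhere, then $b>0$ everywhere. Moreover, $a\le\|g\|_\infty Eh_+(X_0)$.*

*(ii) If $h(y)=0$ and $x=q(y)$, then $a(x)-b(x)=R_{\tilde q}(x)-R_q(x)$.*

*(iii) Let $\theta\le1$, and suppose that $f_0\le\theta f_1$ wherever $h\circ\iota>0$. Then, with the convention $0\cdot\infty=0$,*

$$\int a\wedge b+(1-\theta)Eh_+(X_1)\le\int(R_q-R_{\tilde q})_+.$$

*Proof.* Part (i) follows by conditioning on $Z_0$. Part (ii) follows from the identity

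$$F_q-F_{\tilde q}=a-b+R_q-R_{\tilde q}. \tag{A.1}$$

For (iii), let $\lambda_L(u,v)$ be the length of $[u,v)\cap[-L,L]$, and put $J_w=E\lambda_L(q(X_w),\tilde q(X_w))$. The hypothesis gives $J_0\le\theta J_1$.

Shifting both arguments of $\lambda_L$ by $H$ changes it by at most $|H|$, and the change tends to zero pointwise as $L\to\infty$. By dominated convergence,

$$\int_{-L}^La=J_0+o(1)\le\theta J_1+o(1).$$

The events $\{q(X_1)\le x\}$ and $\{\tilde q(X_1)\le x\}$ are nested. Hence, by (A.1),

$$J_1=\int_{-L}^L(F_q-F_{\tilde q})_+\le\int_{-L}^L(a-b)_++\int(R_q-R_{\tilde q})_+.$$

Add the two displays, use $a\wedge b=a-(a-b)_+$, and let $L\to\infty$. □

**Lemma A.2.** *Let $K\subset I$ be a nondegenerate compact interval such that $f_0\le\theta f_1$ wherever $\iota\notin K$, with $\theta\le1$.*

*(i) If $D$ is bounded on $\{\iota\in K\}$, then*

$$1\wedge\operatorname{osc}_Kh\le C(\|R_q\|_*+\|R_{\tilde q}\|_*).$$

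*The constant depends only on $g$, a lower bound on $P(X_0\in K)$, and upper bounds on $\operatorname{osc}_Kq$ and $\sup_{\{\iota\in K\}}|D|$.*

*(ii) If $\theta<1$ and $R_q\le0$, then*

$$\min_{\tilde q(K)}R_{\tilde q}\le\frac{\|g\|_\infty}{1-\theta}\int(R_{\tilde q})_-.$$

*The same statement holds with both residuals negated.*

*Proof.* Both statements are invariant under adding a constant to $\tilde q$. We may therefore assume that $\max_Kh=0$, attained at $y$. Put $x_0=q(y)$. Lemma A.1(iii) then applies.

(i) Let $r=\|R_q\|_*+\|R_{\tilde q}\|_*$ and $\beta=E[(|h(X_0)|\wedge1)\mathbb 1\{X_0\in K\}]$. Since $g$ is bounded below on compact sets, $b(x)\ge c\beta$ for $|x-x_0|\le1$. Lemma A.1(ii) gives $a(x_0)\ge c\beta-r$.

Because $g$ is positive and continuous with monotone tails, there is $C_g\ge1$ such that

$$g(x)\le C_g\Big(\inf_{[x-1,x]}g+\inf_{[x,x+1]}g\Big)\quad\text{for all }x.$$

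The function $a$ is the convolution of $g$ with a nonnegative function, so it obeys the same inequality. Thus $a\wedge b\ge(c\beta-r)/(2C_g)$ on a unit interval, and Lemma A.1(iii) gives $\beta\le Cr$.

Reflection gives the corresponding bound for $h-\min_Kh$. On $K$ we have

$$1\wedge\operatorname{osc}_Kh\le1\wedge(\max\nolimits_Kh-h)+1\wedge(h-\min\nolimits_Kh).$$

Taking expectations over $\{X_0\in K\}$ proves (i).

(ii) By Lemma A.1(i) and (ii),

$$R_{\tilde q}(x_0)\le a(x_0)\le\|g\|_\infty Eh_+(X_0)\le\|g\|_\infty Eh_+(X_1).$$

Now use Lemma A.1(iii) and $(R_q-R_{\tilde q})_+\le(R_{\tilde q})_-$. The last claim follows by reflection. □

### Proof of Theorem 2.1

We write $Z$ for $Z_0$ and $V$ for $V(Z)$. Since $f_0=f_1$, we have $\Gamma_V(t)=E[H\mathbb 1\{V\le t\}]$.

*Necessity.* Let $X=\chi(Z)$, so that $X+H\overset d=X$. For every Lipschitz function $\zeta$,

$$E[\zeta(X+H)-\zeta(X)]=0. \tag{A.2}$$

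This is clear for bounded $\zeta$, and follows in general by truncation and dominated convergence. Taking $\zeta(y)=y$ gives $EH=0$.

Next take $\zeta(y)=y\wedge x$. The integrand in (A.2) is at most $H\mathbb 1\{X\le x\}$. The inequality is strict on $\{X\le x<X+H\}$, which has positive probability. Hence $\Gamma_V(F(x))>0$ for every $x$.

*Injectivity.* Two solutions with the same ranking have selection functions $q\circ V$ and $\tilde q\circ V$, with $q$ and $\tilde q$ continuous and strictly increasing. For the index $\iota=V$, both residuals vanish. If $\tilde q-q$ were not constant, we could add a constant so that it takes both signs. Then $a\wedge b>0$ everywhere, contradicting Lemma A.1(iii).

*Surjectivity.* Let $V$ satisfy (2.2). For a nondecreasing $Q$ on $(0,1)$, let $\mathcal TQ$ be the quantile function of $Q(V)+H$. The quantile coupling minimizes $L^1$ and $L^2$ distances, so $\mathcal T$ is nonexpansive in both norms.

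For $1/2\le\gamma<1$, Banach's theorem gives a nondecreasing $Q_\gamma\in L^2$ with $Q_\gamma=\mathcal T(\gamma Q_\gamma)$. Thus $X=Q_\gamma(V)$ satisfies $X\overset d=\gamma X+H$. Fubini's theorem and $EH=0$ give $E[XH]=-\int\Gamma_V\,dQ_\gamma$. Equating second moments,

$$(1-\gamma^2)\|Q_\gamma\|_2^2+2\gamma\int\Gamma_V\,dQ_\gamma=EH^2. \tag{A.3}$$

Put $k_\gamma=Q_\gamma(1/2)$. By monotonicity, $|k_\gamma|\le\sqrt2\|Q_\gamma\|_2$. So (A.3) gives $(1-\gamma)k_\gamma\to0$ as $\gamma\to1$.

Since $\Gamma_V$ is continuous and positive on $(0,1)$, (A.3) also bounds $Q_\gamma-k_\gamma$ on compact sets. By Helly's theorem, a subsequence converges almost everywhere to a finite nondecreasing $Q$. Passing to the limit in

$$X-k_\gamma\overset d=\gamma(X-k_\gamma)+H-(1-\gamma)k_\gamma$$

and in (A.3), we obtain

$$Q(V)\overset d=Q(V)+H,\qquad\int\Gamma_V\,dQ\le EH^2. \tag{A.4}$$

Hence $m_1-Q\circ V$ is a solution. By Lemma 2.1, $Q=F^{-1}$, so its ranking is $V$. □

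### Proof of Theorem 2.2

(i) By Lemma 2.2, a solution in $\mathcal C_3$ has ranking $F_1$ or $1-F_1$. Conversely, a solution with either ranking is $C^1$ by Lemma 2.1. The condition $\Gamma_V(1)=0$ is the equality of the two means. Given this equality, (2.2) reads $\Gamma>0$ for the first ranking and $\Gamma<0$ for the second. Since $\Gamma$ is continuous, Theorem 2.1 gives the claim.

(ii) Let $V$ be the ranking of $\varphi_\dagger$ and write $\chi_\dagger=Q\circ V$. Let $S_\epsilon$ be the identity outside $I_\epsilon=[1/2,1/2+\epsilon]$. On the three thirds of $I_\epsilon$, let it be linear with slopes $3,-3,3$, each third being mapped onto $I_\epsilon$. This map is continuous, has four kinks and preserves Lebesgue measure. So $V_\epsilon=S_\epsilon\circ V$ is a ranking.

The functions $\Gamma_{V_\epsilon}$ and $\Gamma_V$ agree outside $I_\epsilon$. On $I_\epsilon$ they differ by at most $E[|H|\mathbb 1\{V\in I_\epsilon\}]$. Hence $\Gamma_{V_\epsilon}\ge\Gamma_V/2$ for small $\epsilon$. Theorem 2.1 gives solutions

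$$\varphi_\epsilon=m_1-Q_\epsilon\circ V_\epsilon\in\mathcal C_4,$$

which are distinct because their rankings are. Normalize them by $Q_\epsilon(1/2)=Q(1/2)$.

By (A.4), the $Q_\epsilon$ are uniformly bounded on compact sets. Every Helly limit as $\epsilon\to0$ satisfies the first relation in (A.4) for $V$, and so equals $Q$ plus a constant. Monotone functions with a continuous limit converge locally uniformly, so that constant is zero. This proves the convergence.

Finally, $g$ is uniformly continuous. The formula for $F'$ in Lemma 2.1 therefore shows that $Q_\epsilon'\to Q'$ locally uniformly. This bounds the Lipschitz constants. □

### Proof of Corollary 2.1

By Theorem 2.2, it suffices to bound $X=Q_\epsilon(V_\epsilon(Z))$ in $L^3$ uniformly in small $\epsilon$. Almost sure convergence then implies convergence in $L^2$.

We may assume $\rho_1>0$. Then $E(H\mid Z)=-(\rho_1-\rho_0)Z$ with $\rho_1-\rho_0>0$, and $X$ has the sign of $Z$. Put $Y=|X|\wedge L$. Apply (A.2) with $\zeta'(y)=\operatorname{sgn}(y)(|y|\wedge L)^3$. Taylor's formula and Hölder's inequality give

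$$(\rho_1-\rho_0)E[Y^3|Z|]\le\tfrac32E[(Y+|H|)^2H^2]\le C\{1+(EY^3)^{2/3}\}.$$

On $\{|Z|\le1\}$, the variable $Y$ is bounded uniformly in $\epsilon$ and $L$. Hence $EY^3\le C\{1+(EY^3)^{2/3}\}$, which bounds $EY^3$. Let $L\to\infty$. □

### Proofs of Theorem 4.1 and Theorem 2.3(i)

Enlarge $K$ so that it contains $\{f_0>f_1\}$. Theorem 4.1 is Lemma A.2(i) with $\iota(z)=z$ and $q=\chi_\dagger$.

It follows that two increasing $C^1$ solutions of (2.1) differ by a constant. The index $\iota(z)=-z$ gives the same conclusion for decreasing solutions. Lemma 2.2 completes the proof. □

### Proof of Proposition 2.1

By Lemma 2.2, both selection functions are monotone and onto $\mathbb R$. Their difference $h$ is bounded, so they have the same direction, which we may take to be increasing.

Suppose that $h$ is not constant. If it attained its supremum, normalized to zero, then $a=0<b$, contradicting Lemma A.1(ii). The same applies to its infimum. So the supremum and the infimum are the limits of $h$ at the two endpoints.

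Exchanging the two solutions if necessary, the supremum is at the endpoint near which $f_0\le f_1$. Subtract from $h$ a constant slightly below its supremum. Then $h$ takes both signs, and $f_0\le f_1$ on $\{h>0\}$. This contradicts Lemma A.1(i) and (iii). □

### Proof of Theorem 2.3(ii)

With a first stage, a folded ranking gives a solution of (2.1) only up to an additive shift. We construct a path of folded rankings along which the shift changes sign.

By Lemma 2.2, we may replace $Z$ by $\chi_\dagger(Z)$. Then $\mathcal Z=\mathbb R$, $\chi_\dagger=\mathrm{id}$ and $Z_1\overset d=Z_0+H$. The densities remain continuous and positive, and the hypotheses on $D$ and on $\ell=f_0/f_1$ are preserved.

Choose $k_0\ge2$ such that $\ell(z)\le\theta$ for $|z|\ge k_0-1$, and put $K=[-k_0,k_0]$. Lemma A.2 applies to every index with $|\iota(z)-z|\le1$. For $q=\mathrm{id}$, its constants are the same for all such indices. Fix a small $\epsilon\in(0,1)$.

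*Step 1: a perturbation of the right sign.* For a smooth $\nu(z,x)$ with compact support in the strip $\{|x-z|<\epsilon\}$, let

$$B\nu(x)=E\nu(Z_1,x)-E\nu(Z_0,x-H).$$

We claim that the range of $B$ is dense in $L^1\cap C_0(\mathbb R)$ for the norm $\|\cdot\|_*$.

A continuous functional on this space is integration against a measure $\upsilon$ that is the sum of a finite signed measure and a measure with bounded density. Suppose that $\upsilon$ annihilates the range. The function $\omega(y)=\int g(x-y)\,\upsilon(dx)$ is continuous. Take $\nu$ of product form and let its first factor concentrate at a point $z$. This shows that on $(z-\epsilon,z+\epsilon)$ the measure $\upsilon$ has the continuous density

$$u(x)=\ell(z)\,\omega(x+D(z)). \tag{A.5}$$

For $z'$ near $z$, put $\delta=D(z)-D(z')$. Then (A.5) gives

$$u(x+\delta)=u(x)\,\ell(z')/\ell(z)\qquad\text{for }|x-z|<\epsilon/2.$$

Since $D$ is constant on no interval, we can let $z'\to z$ with $\delta\ne0$. The resulting difference quotients of $u$ are multiples of $u$ on this interval. So is their distributional limit $u'$.

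Thus $u$ is a multiple of an exponential near every point, and hence on $\mathbb R$. The variation of $\upsilon$ on unit intervals is bounded, so $u$ is constant and $\omega=u$. As $\ell\not\equiv1$, (A.5) forces $u=0$. The Hahn-Banach theorem proves the claim.

By approximating $e^{-|x|}$, we can therefore choose $\nu$ such that

$$\min_KB\nu>\frac{\|g\|_\infty}{1-\theta}\int(B\nu)_-. \tag{A.6}$$

*Step 2: folded indices.* For $|x-z|\le\epsilon$, set

$$M_t(x\mid z)=\frac{x-z+\epsilon}{2\epsilon}+t\nu(z,x).$$

Choose $t_0>0$ such that $\partial_xM_t\ge1/(4\epsilon)$ for $|t|\le t_0$. Then $M_t(\cdot\mid z)$ is a distribution function on $[z-\epsilon,z+\epsilon]$. Let $\Lambda(y)$ be the distance from $y$ to $2\mathbb Z$, and define $\iota_t$ by

$$M_t(\iota_t(z)\mid z)=\Lambda(Jz).$$

For large $J$ and all $|t|\le t_0$, implicit differentiation shows that $\iota_t$ is Lipschitz. On consecutive intervals $[j/J,(j+1)/J]$, its derivative alternates in sign and is at least one in absolute value. So $\iota_t$ is an index, and $\iota_t(Z_1)$ has a locally bounded density.

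As $J\to\infty$, the pair $(Z_w,\Lambda(JZ_w))$ converges in law to $Z_w$ paired with an independent uniform variable. Hence the distribution functions $F_{\rm id}$ and $F^*_{\rm id}$ of the index $\iota_t$ converge to continuous limits, and so converge uniformly. Both lie between $F_1(x-\epsilon)$ and $F_1(x+\epsilon)$, so the convergence also holds in $L^1$.

The two limits agree at $t=0$, since they then describe $Z_1$ and $Z_0+H$ plus the same independent noise. It follows that $\|R_{\rm id}-tB\nu\|_*\to0$. Fix $J$ so large that (A.6) still holds when $B\nu$ is replaced by $R_{\rm id}$ at $t=t_0$, and by $-R_{\rm id}$ at $t=-t_0$.

*Step 3: solutions up to a shift.* For each $|t|\le t_0$, with $X_w=\iota_t(Z_w)$, we find a nondecreasing $q$ and a number $\kappa$ such that

$$q(X_0)+H\overset d=q(X_1)+\kappa,\qquad|\kappa|\le2\epsilon,\qquad E|q(X_1)-X_1|\le C_0\epsilon. \tag{A.7}$$

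Here $C_0$ does not depend on $t$, $J$ or $\epsilon$.

Let $\mathcal Sq=(F_q^*)^{-1}\circ F_{\rm id}$, so that $\mathcal Sq(X_1)\overset d=q(X_0)+H$. The map $\mathcal S$ preserves order and commutes with the addition of constants, so it is nonexpansive in the supremum norm. The bounds on $F_{\rm id}$ and $F^*_{\rm id}$ in Step 2 give $\|\mathcal S\,\mathrm{id}-\mathrm{id}\|_\infty\le2\epsilon$.

For $0<\gamma<1$, apply Banach's theorem to the continuous nondecreasing functions at bounded distance from $\mathrm{id}$. It gives a strictly increasing $q_\gamma=\gamma\mathcal Sq_\gamma+(1-\gamma)\mathrm{id}$, which satisfies

$$\mathcal Sq_\gamma-q_\gamma=\frac{1-\gamma}\gamma(q_\gamma-\mathrm{id}),\qquad\|\mathcal Sq_\gamma-q_\gamma\|_\infty\le2\epsilon. \tag{A.8}$$

Every $F_q^*$ is $\|g\|_\infty$-Lipschitz. Hence $\|R_{q_\gamma}\|_*$ and $\|R_{\rm id}\|_*$ are at most $C\epsilon$. For small $\epsilon$, Lemma A.2(i) gives $\operatorname{osc}_K(q_\gamma-\mathrm{id})\le C\epsilon$.

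Lemma A.1(iii) bounds the expected excess of $q_\gamma-\mathrm{id}$ over its maximum on $K$ by $C\epsilon$. By reflection, the same holds for the expected shortfall below its minimum on $K$. Therefore

$$E|q_\gamma(X_1)-q_\gamma(0)-X_1|\le C_0\epsilon.$$

By monotonicity, the functions $q_\gamma-q_\gamma(0)$ are uniformly bounded on compact sets. Along a sequence $\gamma\to1$, they converge almost everywhere to some $q$, and $(1-\gamma)q_\gamma(0)/\gamma$ converges to some $\kappa$. Now (A.8) and Fatou's lemma give (A.7).

Any pair that satisfies (A.7) has $q+\kappa=\mathcal Sq$. So $q$ is strictly increasing and locally Lipschitz. Moreover, $R_q(x)=F_q(x)-F_q(x-\kappa)$ has the sign of $\kappa$ at every $x$.

*Step 4: the shift vanishes for some $t$.* Let $A_+$ be the set of $t\in[-t_0,t_0]$ for which (A.7) has a solution with $\kappa\ge0$. Define $A_-$ in the same way with $\kappa\le0$. By Step 3, these sets cover $[-t_0,t_0]$.

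They are closed. Indeed, (A.7) bounds $q$ on compact sets uniformly in $t$, so Helly's theorem applies along any convergent sequence of values of $t$. The relations pass to the limit because $\iota_t(z)$ is continuous in $t$ and $\iota_t(Z_w)$ has no atoms.

Lemma A.2(ii) with $\tilde q=\mathrm{id}$, together with the choice of $J$, shows that $t_0\notin A_-$ and $-t_0\notin A_+$. Both sets are therefore nonempty, and by connectedness they share a point $t$. At this point there are pairs $(q,\kappa)$ and $(\tilde q,\tilde\kappa)$ with $\kappa\le0\le\tilde\kappa$. Lemma A.2(ii) excludes $\tilde\kappa>0$.

Thus $\chi=\tilde q\circ\iota_t$ solves (2.1). It is locally Lipschitz and not monotone, so it differs from $\chi_\dagger$. Also $E|\chi(Z_1)-Z_1|\le(C_0+1)\epsilon$. Since $f_0/f_1$ is bounded, a similar bound holds in arm 0. Let $\epsilon\to0$. □

### Proof of Theorem 4.2

The quantity $\int_0^{1/2}d-\int_{1/2}^1d$ is twice the value of $\Gamma$ at the median of $Z$. So step 2 of the procedure selects the correct direction with probability tending to one. We may assume that $\Gamma>0$ and $e_n\le1$.

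Let $\mathcal T$ be the map in the proof of Theorem 2.1 for $V=F_1$, and let $\hat{\mathcal T}$ be its analogue built from $\hat d$ and $\hat G$. Then $Q_{k+1}=\hat{\mathcal T}(\gamma Q_k)$. For every $Q$, a coupling gives $\|\hat{\mathcal T}Q-\mathcal TQ\|_1\le e_n$. The corresponding distribution functions differ by at most $Ce_n$ at every point. Since $\hat{\mathcal T}$ is nonexpansive,

$$\|Q_{k+1}-Q_\dagger\|_1\le\gamma\|Q_k-Q_\dagger\|_1+\|Q_\dagger\|_1/n+e_n.$$

Hence $\|Q_k\|_1\le C+ne_n$ for all $k$. Also,

$$\|Q_N-Q_{N-1}\|_1\le\gamma^{N-1}\|Q_1-Q_0\|_1\le C/n.$$

Put $q=\gamma Q_{N-1}$, $\tilde Q=\mathcal Tq$ and $r_n=e_n+1/n$. The preceding bounds give

$$\|\tilde Q-q\|_1\le e_n+\|Q_N-Q_{N-1}\|_1+\|Q_{N-1}\|_1/n\le Cr_n.$$

The function $\chi=\tilde Q\circ F_1$ is continuous and strictly increasing. Its residual is the difference between the distribution functions of $q(V)+H$ and $\tilde Q(V)+H$. So

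$$\|R_\chi\|_*\le(1+\|g\|_\infty)\|\tilde Q-q\|_1\le Cr_n.$$

By Theorem 4.1, $\tilde Q-Q_\dagger$ has oscillation $O_P(r_n)$ on every compact subinterval of $(0,1)$.

On such an interval, with probability tending to one,

$$\tilde Q(v-Ce_n)\le Q_N(v)\le\tilde Q(v+Ce_n).$$

The function $Q_\dagger$ is locally Lipschitz, and $\|\hat F_1-F_1\|_\infty=O_P(n^{-1/2})$. Therefore

$$\operatorname{osc}_K(Q_N\circ\hat F_1-Q_\dagger\circ F_1)=O_P(e_n+n^{-1/2}),$$

which is the claim. □

### Proof of Corollary 4.1

Divide $\mathbb R$ into cells of length $\delta=n^{-1/(2s+1)}$. In each arm and cell, fit a polynomial of degree $\lceil s\rceil-1$ by least squares. Let $\hat\sigma_w^2$ be the mean squared residual in arm $w$. Let $\hat G$ be the centered normal distribution function with variance $(\hat\sigma_0^2-\hat\sigma_1^2)_+$.

Fix an arm. Its size is of order $n$ with probability tending to one. Let $n_j$ be the number of its observations in cell $j$. Given the design, the expected sum of squared estimation errors at these observations is at most $C(n_j\delta^{2s}+1)$. By the Cauchy-Schwarz inequality, the mean absolute in-sample error has conditional expectation at most

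$$C\Big(\delta^s+n^{-1}\sum_j\sqrt{n_j}\Big).$$

Let $z_j$ be the center of cell $j$ and $p_j$ its probability. Then

$$\sum_j\sqrt{p_j}\le\Big(\sum_jp_j(1+z_j^2)\Big)^{1/2}\Big(\sum_j(1+z_j^2)^{-1}\Big)^{1/2}\le C\delta^{-1/2}.$$

So $n^{-1}\sum_j\sqrt{n_j}=O_P((n\delta)^{-1/2})=O_P(\delta^s)$. The number of nonempty cells is at most $\sum_j\sqrt{n_j}$, which gives $\hat\sigma_w-\sigma_w=O_P(\delta^s)$ and hence $\|\hat G-G\|_*=O_P(\delta^s)$.

Since $m_w$ is Lipschitz and $E|Z|^3<\infty$,

$$\|m_w\circ\hat F_w^{-1}-m_w\circ F_w^{-1}\|_1\le C\|\hat F_w-F_w\|_1=O_P(n^{-1/2}).$$

Thus $e_n=O_P(\delta^s)$.

On the cells that meet $K$, the design density is bounded above and below, and $n\delta/\log n\to\infty$. By Bernstein's inequality, the empirical and Lebesgue norms of polynomials of the given degree are equivalent on all these cells with probability tending to one. Hence $\|\hat m_1-m_1\|_{L^2(K)}=O_P(\delta^s)$. Theorem 4.2 completes the proof. □
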